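# STABLE EQUIVARIANT LEARNING WITH SUBLINEARLY MANY FRAMES ON AVERAGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A continuous rotation-equivariant weighted frame on $n$ labeled vectors must use linearly many coordinate systems at some input. How many does it need at a typical input? Continuity alone allows an average arbitrarily close to one. Suppose instead that averaging may enlarge Lipschitz constants by at most a factor $L$. For $\mathrm{SO}(d)$ and $\mathrm{O}(d)$, with $d\ge2$ fixed and $L$ above a constant, we show that the least average support is $\Theta(1+(n/L^2)^{m/(m+1)})$, where $m$ is the dimension of the group. At bounded $L$ this is $\sqrt n$ in the plane and $n^{3/4}$ in space. The lower bound comes from the curvature of the Stiefel bundle. The upper bound holds for every input distribution and, for $d\geq3$, keeps the worst-case support linear. We also determine the optimum for each size of probe bank above $n^3$. Polynomial banks need order $n/\log n$ frames on average, however they are weighted or pruned.

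## 1 INTRODUCTION

Frame averaging symmetrizes a backbone by calling it once in each of several input-dependent coordinate systems (Puny et al., 2022; Kaba et al., 2023). Weights that fade to zero let the result stay continuous (Pozdnyakov & Ceriotti, 2023; Dym et al., 2024). They also make the number of calls vary with the input. The total cost of processing a dataset is then set by the average number of calls.

Anonymous (2026) proved that continuous frames on $n$ vectors spanning $\mathbb R^d$ have optimal worst-case support $\Theta(n)$, even on perfectly conditioned inputs. That argument finds an open set of expensive inputs but does not estimate its measure. The paper also observes that cutoffs can discard low-weight frames continuously, and leaves the resulting savings unmeasured. How much can any rule save before the prediction becomes sensitive to its input? We answer this up to constant factors.

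Let $G\in\{\mathrm O(d),\mathrm{SO}(d)\}$, $m=d(d-1)/2$, and
$$X=\{U\in\mathbb R^{d\times n}:UU^\top=I_d\},\qquad n>d\ge2 .$$
Both $G$ and $X$ carry the Frobenius distance. A *weighted frame* is a family of finitely supported probability measures $\mu_U$ on $G$ with $\mu_{gU}=g_*\mu_U$. Call it *$L$-stable* if
$$W_1(\mu_U,\mu_V)\le L\|U-V\|\qquad\text{for all }U,V\in X, \tag{1}$$
where $W_1$ is the Wasserstein distance. Up to an additive one, the least such $L$ is the factor by which averaging can enlarge a backbone's Lipschitz constant (Proposition 2).

Let $\mathrm{afr}_G(n,L)$ be the infimum of $\mathbb E|\operatorname{supp}\mu_U|$ over $L$-stable frames, with $U$ uniform on $X$. Define $\mathrm{afr}_G(n,L,B)$ in the same way for frames whose atoms come from a bank of at most $B$ fixed linear probes (Section 3).

**Theorem 1 (The average cost of stability).** *Fix $d\ge2$. There are $n_0,L_0$ such that, for $n\ge n_0$, $L\ge L_0$, $B\ge n^3$, and $N=n/L^2$,*
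$$\mathrm{afr}_G(n,L)=\Theta\big(1+N^{m/(m+1)}\big), \tag{2}$$
$$\mathrm{afr}_G(n,L,B)=\Theta\Big(1+N^{m/(m+1)}+\frac N{\log B}\Big). \tag{3}$$
*All constants depend only on $d$. The upper bounds hold for every input distribution on $X$, with a frame chosen for that distribution. For $d\ge3$ they are attained by frames with $O(n)$ atoms at every input.*

In $\mathbb R^3$, with $L$ a large constant in the last two rows, the optimal orders are as follows.

| Requirement | Cost measure | Backbone calls |
|---|---|---|
| Continuous (Anonymous, 2026) | Worst case | $n$ |
| Continuous | Average | $1$ |
| Stable, polynomial probe bank | Average | $n/\log n$ |
| Stable | Average | $n^{3/4}$ |

The last bound is not caused by rare inputs. Every such frame has at least $cn^{3/4}$ atoms outside a set of measure $e^{-c\sqrt n}$ (Theorem 5).

**Continuity is not enough.** Take a covering bank of probes $P_j$ with distinct column spaces, and put $a_j=\det(UP_j)^2$. Weights proportional to $(a_j-(1-\varepsilon)\max_i a_i)_+$ give a continuous frame. Ties have measure zero, so its average support tends to one as $\varepsilon\to0$. An average-case lower bound must therefore use the metric.

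**A lower bound from curvature.** An infinitesimal rotation of the input is a commutator of two deformations of its row space, in $n-d$ orthogonal ways. A Lipschitz function must therefore change very little, on average, under a small rotation. We deduce that a stable frame typically looks like Haar measure down to scale $N^{-1/(m+1)}$. Filling $G$ at that scale takes $N^{m/(m+1)}$ atoms.

**A sparse stable frame.** From about $e^{q}$ probes we can often select one that responds unusually strongly to the input. Its frame moves $\sqrt q$ times more slowly than that of a typical probe. We let such frames collect the Haar mass within distance $r\le1/q$. About $r^{-m}$ of them receive weight, and their motions are nearly orthogonal. The stability constant is then of order $(nr^m/q)^{1/2}$, and $q=1/r$ meets the lower bound.

**Scope.** The points are labeled, and cost means backbone calls. The construction is an existence proof, and we give no efficient algorithm for selecting its atoms. By (3), a probe frame that attains (2) at bounded $L$ needs $\exp(\Omega(n^{1/(m+1)}))$ probes. Corollary 12 extends (2) to unwhitened Gaussian point clouds. We report no experiments.

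## 2 RELATED WORK

**Sizes of continuous frames.** Dym et al. (2024) constructed continuous rotation frames with $O(n^{d-1})$ atoms on all point clouds. Pozdnyakov & Ceriotti (2023) introduced smooth coordinate-system ensembles with adaptive pruning. The closest work is Anonymous (2026), whose setting and polar probe frames we adopt. Its determinant weights use every probe at almost every input, and its Lipschitz estimate involves a coverage margin with uncontrolled dependence on $n$. We know of no earlier growing lower bound on the average support of stable rotation frames, and no earlier sublinear upper bound at bounded $L$.

**Regularity and averaging cost.** Tahmasebi & Jegelka (2025) and Sverdlov et al. (2026) study the regularity of canonicalized models and its effect on generalization. Tahmasebi & Weber (2026) bound the cost of exact and approximate averaging over finite groups, with weights independent of the input.

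**Geometric tools.** The use of concentration to constrain group actions goes back to Gromov & Milman (1983). Lemma 3 applies the classical commutator bound for magnetic Laplacians (Avron et al., 1978). It is a Stiefel analogue of the vertical versus horizontal inequalities of Lafforgue & Naor (2014). Our construction borrows region growing (Leighton & Rao, 1999), assignment to randomly ordered balls (Calinescu et al., 2005; Lee & Naor, 2005), and the union bound behind restricted isometries (Baraniuk et al., 2008).

## 3 STABILITY OF WEIGHTED FRAMES

Throughout, $c,C>0$ depend only on $d$ and may change between occurrences. Write $h$ for Haar probability measure on $G$. A ball of radius $t$ in $G$ has measure at most $Ct^m$, and at least $ct^m$ if $t\le1$. We use the dual formula $W_1(\mu,\nu)=\sup_\varphi\int\varphi\,d(\mu-\nu)$, over $1$-Lipschitz $\varphi$, and three standard facts.

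* **Concentration.** If $F:X\to\mathbb R$ is $1$-Lipschitz, then $\mathbb P\{F\ge\mathbb EF+t\}\le e^{-cnt^2}$, and hence $\operatorname{Var}F\le C/n$. This holds on $\mathrm{SO}(n)$ (Meckes, 2019, Theorem 5.17) and passes to the first $d$ rows.
* **Gaussian matrices.** For $a\le b$, the singular values of a standard Gaussian $a\times b$ matrix lie within $\sqrt a+t$ of $\sqrt b$, except with probability $2e^{-t^2/2}$ (Davidson & Szarek, 2001).
* **Polar factors.** At an invertible square matrix $Z$, the differential of the orthogonal polar factor has norm at most $1/\sigma_{\min}(Z)$ (Higham, 1986).

**Proposition 2 (Meaning of stability).** *Let $L$ be the least constant in (1). Let $L'$ be the supremum of the Lipschitz constant of $F(U)=\int f(g^\top U)\,d\mu_U(g)$ over $1$-Lipschitz $f:X\to\mathbb R$. Then $L-1\le L'\le L+1$.*

*Proof.* The difference $F(U)-F(V)$ is within $\|U-V\|$ of $\int f(g^\top U)\,d(\mu_U-\mu_V)(g)$. The map $g\mapsto g^\top U$ is an isometry. By Lipschitz extension, the functions $g\mapsto f(g^\top U)$ are therefore exactly the $1$-Lipschitz functions on $G$. □

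**Probe banks.** A probe is any matrix $P\in\mathbb R^{n\times d}$ of rank $d$. Where $UP$ is invertible it gives the frame $g_P(U)=\operatorname{polar}(UP)$, multiplied on the right by a fixed reflection if this is needed to land in $G$. A weighted frame *uses a bank* if each atom of each $\mu_U$ equals $g_P(U)$ for some probe in the bank. The weights are unrestricted.

## 4 HOW MANY FRAMES DOES A TYPICAL INPUT REQUIRE?

### 4.1 Stable frames are equidistributed

**Lemma 3 (Small rotations).** *For Lipschitz $F:X\to\mathbb R$ and $g\in\mathrm{SO}(d)$,*
$$\mathbb E|F(gU)-F(U)|^2\le \frac{C\|g-I\|}{n}\,\mathbb E\|\nabla F\|^2 .$$

*Proof.* By density, assume $F$ is smooth. Regard $U$ as the first $d$ rows of a Haar matrix $W\in\mathrm{SO}(n)$. Put $E_{ab}=e_ae_b^\top-e_be_a^\top$, and let $\partial_{ab}$ differentiate along $W\mapsto e^{tE_{ab}}W$. These operators are skew-adjoint, and $[\partial_{1b},\partial_{2b}]=\pm\partial_{12}$ for $b>d$.

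For $a\le d<b$, the velocity of $U$ has row $a$ equal to row $b$ of $W$ and all other rows zero. These velocities are orthonormal. Hence every smooth complex function $H$ on $X$ satisfies
$$(n-d)\,|\langle\partial_{12}H,H\rangle|\le\sum_{b>d}2\|\partial_{1b}H\|_2\|\partial_{2b}H\|_2\le\mathbb E\|\nabla H\|^2 .$$

Expand $F=\sum_{j\in\mathbb Z}F_j$ with $\partial_{12}F_j=ijF_j$. Rotations act isometrically, so both the $F_j$ and their gradients are orthogonal in $L^2$. Since $|e^{ix}-1|^2\le2|x|$, the rotation $g$ by angle $\theta$ in the first coordinate plane satisfies
$$\mathbb E|F(gU)-F(U)|^2\le2|\theta|\sum_j|j|\,\|F_j\|_2^2\le\frac{2|\theta|}{n-d}\,\mathbb E\|\nabla F\|^2 .$$
Conjugation gives the same bound in every plane. A general $g$ is a product of at most $d/2$ plane rotations with angles at most $C\|g-I\|$. The triangle inequality and $n-d\ge n/(d+1)$ finish the proof. □

For $0<t\le1$, let $\kappa_t(g)=v_t^{-1}(1-\|g-I\|/t)_+$, where $v_t=\Theta(t^m)$ normalizes the integral to one. These kernels are invariant under conjugation, so they commute under convolution. The density $\kappa_t*\mu$ spreads each atom of $\mu$ over a ball of radius $t$.

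**Proposition 4 (Equidistribution).** *If $\mu$ is $L$-stable and $0<r\le1$, then*
$$\mathbb E\int_G|\kappa_r*\mu_U-1|^2\,dh\le\frac{C}{Nr^{m+1}} .$$

*Proof.* Write $\rho_t(U,y)=(\kappa_t*\mu_U)(y)$. Equivariance gives $\rho_t(gU,y)=\rho_t(U,g^{-1}y)$. Thus $\mathbb E\rho_t(U,y)=1$, and $\mathbb E\|\nabla_U\rho_t(U,y)\|^2$ does not depend on $y$.

Choose $2t$-separated points $y_1,\dots,y_J\in G$ with $J\ge ct^{-m}$. For all signs $\varepsilon_i$, the function $x\mapsto\sum_i\varepsilon_i(1-\|x-y_i\|/t)_+$ is $2/t$-Lipschitz. By stability, almost everywhere
$$\Big\|\sum_i\varepsilon_i\nabla_U\rho_t(U,y_i)\Big\|\le\frac{2L}{tv_t}.$$
Square this, average over the signs and $U$, and divide by $J$. The result is
$$\mathbb E\|\nabla_U\rho_t(U,y)\|^2\le CL^2t^{-m-2}.$$

Use the norm of $L^2(X\times G)$ and convolve in $y$. For $s\le\min\{2t,1\}$, the kernel $\kappa_s$ is supported in $\mathrm{SO}(d)$. Lemma 3 therefore gives $\|\rho_t-\kappa_s*\rho_t\|_2\le C(Nt^{m+1})^{-1/2}$. Since $\kappa_{2t}*\rho_t=\kappa_t*\rho_{2t}$, it follows that
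$$\|\rho_t-\rho_{2t}\|_2\le C(Nt^{m+1})^{-1/2}\qquad(t\le1/2).$$
For $t\in(1/2,1]$, the function $\rho_t(\cdot,y)$ is $CL$-Lipschitz, so concentration gives $\|\rho_t-1\|_2\le CN^{-1/2}$. Sum the geometric series over $t=r,2r,4r,\dots$. □

Let $\mathcal P_{\le k}(G)$ denote the probability measures with at most $k$ atoms and no other mass.

**Theorem 5 (Most inputs need many frames).** *There are $c_1,c_2>0$ such that, for every $L$-stable frame and every integer $1\le k\le c_1N^{m/(m+1)}$,*
$$\mathbb P\big\{W_1(\mu_U,\mathcal P_{\le k}(G))\le c_2k^{-1/m}\big\}\le\exp(-c_2Nk^{-2/m})\le\tfrac12 .$$
*In particular, this bounds the probability that $|\operatorname{supp}\mu_U|\le k$.*

*Proof.* Choose $r=ck^{-1/m}\le1$ so that $k$ balls of radius $r$ cover at most half of $G$. Put $\Phi(\nu)=\|\kappa_r*\nu-1\|_{L^1(h)}$. Then $\Phi\ge1/2$ on $\mathcal P_{\le k}(G)$.

The translates of $\kappa_r$ centered at $x$ and $x'$ differ in $L^1$ by at most $C\|x-x'\|/r$. Hence $\Phi$ is $C/r$-Lipschitz for $W_1$. For small $c_2$, the event in the theorem therefore implies $\Phi(\mu_U)\ge1/4$.

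For small $c_1$, Proposition 4 gives $\mathbb E\Phi(\mu_U)\le1/8$. The function $U\mapsto\Phi(\mu_U)$ is $CL/r$-Lipschitz, so concentration bounds the probability by $e^{-cNr^2}$. Finally, $Nk^{-2/m}\ge Nk^{-(m+1)/m}\ge c_1^{-(m+1)/m}$. Decreasing $c_1$ makes the bound at most $1/2$. □

The factor $\|g-I\|$ in Lemma 3 is what makes the exponent sharp. With the ordinary Poincaré inequality, the same proof gives only $m/(m+2)$.

### 4.2 Limits of pruning a probe bank

**Theorem 6 (Probe lower bound).** *If an $L$-stable frame uses a bank of at most $B\ge2$ probes, then $|\operatorname{supp}\mu_U|\ge cN/\log B$ with probability at least $1-1/B$.*

*Proof.* We first show that every probe frame moves quickly. Let the columns of $Q$ be an orthonormal basis for the column space of $P$. Put $Z=UQ$ and $\beta=\|Z\|_{\rm op}$, and assume $Z$ is invertible. Fix a skew matrix $\xi$ with $\|\xi\|=1$. If $\beta\le1/2$, set
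$$v=\xi Z(I-Z^\top Z)^{-1}Q^\top(I-U^\top U).$$
Otherwise set $v=\xi U$. In both cases $v$ is tangent to $X$, $vQ=\xi Z$, and $\|v\|\le2\beta$. The frame $g_P$ is an equivariant function of $UQ$, so $Dg_P(U)v=\xi g_P(U)$. Thus $\|Dg_P(U)\|_{\rm op}\ge1/(2\beta)$.

We have $\mathbb E\|UQ\|^2=d^2/n$. Concentration and a union bound show that, with probability at least $1-1/B$, every probe in the bank satisfies
$$\|Dg_P(U)\|_{\rm op}^2\ge cn/\log B. \tag{4}$$

Next we show that changes in the weights cannot cancel this motion. By analyticity, at almost every $U$ all probes are valid, and any two probe frames either differ at $U$ or agree near $U$. At such a point write $\mu_U=\sum_{j=1}^kw_j\delta_{x_j(U)}$, where the $x_j$ are probe frames with distinct values. Continuity gives $\mu_V(\{x_j(V)\})\to w_j$ as $V\to U$. Testing (1) with the distance to $\operatorname{supp}\mu_U$ gives, for $V$ near $U$,
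$$\sum_j\mu_V(\{x_j(V)\})\,\|x_j(V)-x_j(U)\|\le L\|V-U\|.$$
Hence $\sum_jw_j\|Dx_j(U)v\|\le L\|v\|$ for every tangent vector $v$.

Let $u_j$ be a top right singular vector of $Dx_j(U)$, scaled to length $\|Dx_j(U)\|_{\rm op}$. Then $|\langle u_j,v\rangle|\le\|Dx_j(U)v\|$, so $\|\sum_j\varepsilon_jw_ju_j\|\le L$ for all signs. Averaging the square over signs gives $\sum_jw_j^2\|u_j\|^2\le L^2$. Combine this with (4) and $\sum_jw_j^2\ge1/k$. □

In particular, at bounded $L$ no cutoff rule for the Wronskian bank of Anonymous (2026) saves more than a factor $O(\log n)$ on average.

## 5 A SPARSE STABLE FRAME

The construction has two parameters. The integer $q$ controls the size of the bank, and $r$ is the spacing between atoms. The constant $q_0$ comes from Lemma 8 below.

**Proposition 7 (Construction).** *Let $q\ge q_0$ be an integer, and suppose*
$$0<r\le1/q,\qquad r^{-m}(q+\log n)\le n. \tag{5}$$
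*Put $\lambda=(nr^m/q)^{1/2}$. For every probability distribution on $X$ there is a $C\lambda$-stable frame with average support at most $Cr^{-m}$ that uses at most $Cn^2e^{Cq}$ probes. For $d\ge3$ its support is at most $Cn$ everywhere.*

Fix a maximal $r$-separated set $y_1,\dots,y_K$ in $G$, so $K=\Theta(r^{-m})$, and put $k=K+\lceil\log n\rceil$. Condition (5) implies $q\le\sqrt n$ and
$$\lambda\ge1,\qquad r\ge n^{-1/m},\qquad k(q+\log n)\le Cn. \tag{6}$$

### 5.1 Slow frames and local weights

**Lemma 8 (A slow partial frame).** *There are $q_0$ and $c_0\in(0,1/4]$ with the following property. For each $q\ge q_0$ there is a $G$-invariant Borel set $\mathcal C\subset\mathbb R^{d\times q}$ of standard Gaussian measure at least $1/4$, and a smooth equivariant map*
$$x:\mathcal N=\{Z:\operatorname{dist}(Z,\mathcal C)<3c_0/\sqrt q\}\longrightarrow G,\qquad\|Dx\|_{\rm op}\le4/\sqrt q .$$
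*Each value $x(Z)$ is $\operatorname{polar}(ZP)$ for one of at most $e^{Cq}$ fixed matrices $P$ of rank $d$.*

Appendix A.1 gives the proof. Put $\eta=c_0r\sqrt q\le c_0/\sqrt q$. Along a segment of length at most $\eta$ in $\mathcal N$, the frame $x$ moves by at most $r$. With $[s]=\min\{1,s_+\}$, define
$$\tau(Z,y)=\Big[2-\frac{\operatorname{dist}(Z,\mathcal C)}{\eta}\Big]\,\Big[4-\frac{\|x(Z)-y\|}{r}\Big]$$
on $\mathcal N\times G$, and extend it by zero. This function is $C/(r\sqrt q)$-Lipschitz in $Z$.

Given a list of *blocks* $Z_1,\dots,Z_M\in\mathbb R^{d\times q}$, let them claim the mass at $y\in G$ in order:
$$S_0=0,\qquad S_b(y)=\min\{1,\,S_{b-1}(y)+\tau(Z_b,y)^2\},\qquad p_b=S_b-S_{b-1}. \tag{7}$$
Set $w_b=\int p_b\,dh$ and $\sigma=\sum_bw_b\delta_{x(Z_b)}$, omitting zero weights. Call a block *active* if $w_b>0$. By continuity in $y$, an inactive block has $p_b\equiv0$, so deleting it changes nothing. If $S_M\equiv1$, then $\sigma$ is a probability measure and $W_1(\sigma,h)\le4r$.

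**Lemma 9 (Sensitivity of the weights).** *For every $1$-Lipschitz $\varphi:G\to\mathbb R$, the function*
$$\Psi(Z_1,\dots,Z_M)=\int_G\sum_bp_b(y)\big(\varphi(x(Z_b))-\varphi(y)\big)\,dh(y)$$
*is $C(r^m/q)^{1/2}$-Lipschitz for the Euclidean norm. The constant does not depend on $M$.*

*Proof.* Move the blocks along a line with velocities $V_b$, and fix $y$. The integrand is locally Lipschitz in the parameter, so it suffices to bound its derivative almost everywhere.

For indices with $S_b<1$ we have $p_b=\tau(Z_b,y)^2$ locally. For indices with $S_b=1$, the function $S_b$ is at its maximum, so $\dot S_b=0$. The first such index has $\dot p_b=-\sum_{a<b}\dot p_a$, and all later ones have $\dot p_b=0$. Consequently
$$\sum_b|\dot p_b|\le\frac{C}{r\sqrt q}\sum_b\sqrt{p_b}\,\|V_b\|.$$

If $\dot p_b\ne0$, then $p_b>0$, so $|\varphi(x(Z_b))-\varphi(y)|\le4r$. The motion of the atoms contributes at most $(4/\sqrt q)\sum_bp_b\|V_b\|$. The derivative of the integrand is therefore at most $Cq^{-1/2}\sum_b\sqrt{p_b(y)}\,\|V_b\|$ in absolute value.

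Each $p_b$ is supported in a ball of radius $4r$, so $\int\sqrt{p_b}\,dh\le C(r^mw_b)^{1/2}$. Cauchy–Schwarz and $\sum_bw_b\le1$ finish the proof. □

### 5.2 Few blocks are active

Let $\Gamma_1,\dots,\Gamma_M$ be independent standard Gaussian $n\times q$ matrices, and apply (7) to $Z_b=U\Gamma_b$. Denote the resulting measure by $\sigma_U$. It is equivariant because $\tau(gZ,gy)=\tau(Z,y)$. For each fixed $U$, the blocks are independent standard Gaussian matrices.

**Lemma 10 (Robust sparsity).** *There are integers $M\le Cn^2$ and $k\le\ell\le Ck$ such that the following holds. Call $V\in X$ regular if $S_M\equiv1$ at $V$ and at most $\ell$ blocks are active there. For each fixed $U$:*

1. *The expected number of active blocks at $U$ is at most $CK$.*
2. *Outside an event of probability $Cn^{-2}$, every $V$ with $\|(V-U)\Gamma_b\|>\eta$ for at most $k$ indices $b$ is regular.*

The reason is that each small ball in $G$ is fully claimed after a bounded expected number of nearby attempts. Appendix A.2 proves this and allows $k$ blocks to change. On the remaining inputs we use a second frame, constructed in Appendix A.3.

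**Lemma 11 (A fallback frame).** *There is a random bank of at most $Cn$ probes which, on an event $\mathcal E_0$ of probability at least $3/4$, carries a $C$-stable frame $\nu$. Its atoms have the form $\operatorname{polar}(UP)$. If $d\ge3$, then for each fixed $U$,*
$$\mathbb P\{\mathcal E_0\text{ holds and }W_1(\nu_U,h)>Cn^{-1/m}\}\le n^{-2}.$$

### 5.3 Assembling the frame

*Proof of Proposition 7.* If $d=2$, first replace each atom $g$ of $\nu_U$ by the atoms $gy_1,\dots,gy_K$, splitting its weight according to the Haar measures of the Voronoi cells of the $y_i$. This preserves equivariance and stability and gives $W_1(\nu_U,h)\le r$ everywhere. It uses the at most $Cn^2$ probes $Py_i$. Thus for every $d$, by (6), there is a constant $C_1$ such that, for fixed $U$, the probability that $\mathcal E_0$ holds and $W_1(\nu_U,h)>C_1r$ is at most $n^{-2}$.

*Stability on regular inputs.* For a set $T$ of indices, let $\Gamma_T$ concatenate the corresponding matrices. By (6), there are at most $(M+1)^{2\ell}\le e^{Cn}$ sets with $|T|\le2\ell$, and each $\Gamma_T$ has at most $Cn$ columns. A union bound shows that, with probability at least $3/4$,
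$$\|\Gamma_T\|_{\rm op}\le C_2\sqrt n\qquad\text{whenever }|T|\le2\ell. \tag{8}$$
Let $\mathcal E$ be the intersection of this event with $\mathcal E_0$. It has probability at least $1/2$, and we work on it.

If $U$ and $V$ are regular, let $T$ contain the blocks active at either input. Apply Lemma 9 to the sublist indexed by $T$. At both inputs $\Psi=\int\varphi\,d(\sigma-h)$, so
$$W_1(\sigma_U,\sigma_V)\le C(r^m/q)^{1/2}\|(U-V)\Gamma_T\|\le C\lambda\|U-V\|. \tag{9}$$

*Blending.* Put $\delta=\eta\sqrt K/(C_2\sqrt n)=\Theta(r/\lambda)$. If $\|V-U\|\le\delta$, at most $k$ blocks move by more than $\eta$. Otherwise (8), applied to $k+1$ of them, would give $(k+1)\eta^2<K\eta^2$.

Let $\Omega$ be the set of $U$ such that $W_1(\nu_U,h)\le C_1r$ and every input within distance $\delta$ of $U$ is regular. This set is invariant. Define
$$\chi(U)=\big(1-\operatorname{dist}(U,\Omega)/\delta\big)_+,\qquad\mu_U=\chi(U)\,\sigma_U+(1-\chi(U))\,\nu_U,$$
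with $\chi=0$ if $\Omega$ is empty. Inputs with $\chi>0$ are regular, so $\mu$ is a weighted frame.

Fix a $1$-Lipschitz $\varphi$, and put $\Delta(U)=\int\varphi\,d(\sigma_U-\nu_U)$ on $\{\chi>0\}$. There $|\Delta|\le4r+C_1r+C\delta\le Cr$, and $\Delta$ is $C\lambda$-Lipschitz by (9). If $\chi(U)>0$, then
$$|(\chi\Delta)(U)-(\chi\Delta)(V)|\le|\chi(U)-\chi(V)|\,|\Delta(U)|+\chi(V)\,|\Delta(U)-\Delta(V)|,$$
where terms with a zero factor $\chi(V)$ are read as zero. The right side is at most $C(r/\delta+\lambda)\|U-V\|$. Since $\int\varphi\,d\mu=\int\varphi\,d\nu+\chi\Delta$, the frame $\mu$ is $C\lambda$-stable on all of $X$.

*Cost.* The support never exceeds $\ell+|\operatorname{supp}\nu_U|$. This is at most $Cn^2$, and at most $Cn$ for $d\ge3$. The bank has at most $Me^{Cq}+Cn^2$ probes, each of rank $d$ almost surely.

Fix $U$. On $\mathcal E$, we have $U\in\Omega$ outside the exceptional events for $\nu_U$ and for Lemma 10. These have total probability $Cn^{-2}$. So on $\mathcal E$ the support of $\mu_U$ is bounded by the number of active blocks plus $Cn^2$ times the indicator of those events. This bound is jointly measurable in $U$ and the random matrices, and its expectation is at most $CK$.

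Integrate over the input distribution. Since $\mathbb P(\mathcal E)\ge1/2$, some realization in $\mathcal E$ has average support at most $2CK$. □

*Proof of Theorem 1.* Theorems 5 and 6, together with the trivial bound of one atom, give the lower bounds.

For the upper bounds, let $C_*$ bound the constants in Proposition 7. Put $N'=C_*^2N$ and choose
$$q=\max\Big\{q_0,\Big\lfloor\min\Big\{(N')^{1/(m+1)},\frac{\log B}{4C_*}\Big\}\Big\rfloor\Big\},\qquad r^{-m}=\max\{N'/q,\;q^m\}.$$
Then $r\le1/q$, $C_*\lambda\le L$, and $r^{-m}\le C(1+N^{m/(m+1)}+N/\log B)$. Moreover,
$$r^{-m}q\le\max\{N',q_0^{m+1}\},\qquad r^{-m}\log n\le C\big(n^{m/(m+1)}\log n+n/L^2\big).$$
Both quantities are at most $n/2$ when $n_0$ and $L_0$ are large, so (5) holds. The bank has size at most $Cn^2B^{1/4}\le B$. This proves (3), and taking $\log B\ge n$ proves (2). □

**Corollary 12 (Gaussian point clouds).** *Let $A\in\mathbb R^{d\times n}$ have independent centered Gaussian entries of variance $1/n$. Consider continuous equivariant frames on the full-rank matrices that satisfy (1) on the matrices with singular values in $[1/2,2]$. For $n$ and $L$ above constants, the infimum of $\mathbb E|\operatorname{supp}\mu_A|$ is $\Theta(1+N^{m/(m+1)})$.*

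*Proof.* The whitening $U(A)=(AA^\top)^{-1/2}A$ is equivariant and uniform on $X$. It is $C$-Lipschitz on the stated set. Composing a frame from Theorem 1 with it gives the upper bound.

Conversely, $\mathbb E\|A-U(A)\|^2\le\mathbb E\|AA^\top-I\|^2\le C/n$. With probability at least $3/4$, the input therefore lies in the stated set and $W_1(\mu_A,\mu_{U(A)})\le C/\sqrt N$. For $1\le k\le cN^{m/(m+1)}$ with $c$ small, this distance is at most $c_2k^{-1/m}$. Theorem 5 then shows that $\mu_A$ has more than $k$ atoms with probability at least $1/4$. □

## 6 DISCUSSION AND OPEN QUESTIONS

The topology of the Stiefel bundle determines the worst-case cost of continuity, and its curvature determines the average cost of stability. Three questions remain.

**Efficient selection.** Theorem 6 rules out reaching (2) at bounded $L$ by scoring a polynomial list of probes. It does not exclude a large bank that can be searched quickly, or frames that depend nonlinearly on many coordinates. Can either attain (2) in polynomial time?

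**Smoother backbones.** The lower bound tests the frame against Lipschitz functions that oscillate at the spacing of its atoms. Bounds on higher derivatives restrict such tests. What is the exponent when both the backbone and its average must have Lipschitz gradients, as when forces are obtained from an energy?

**The planar worst case.** For $d\ge3$ one frame has optimal order in both average and worst-case support. For $d=2$ our fallback is superlinear at bounded $L$. Can average support $O(\sqrt n)$ be combined with worst-case support $O(n)$?

## A DETAILS OF THE CONSTRUCTION

### A.1 A slow partial frame

*Proof of Lemma 8.* Let $\gamma$ be standard Gaussian measure on $\mathbb R^{d\times q}$, and let $\mathcal A$ consist of the matrices with singular values in $[\sqrt q/2,2\sqrt q]$. Choose $q_0$ so that $\gamma(\mathcal A)\ge3/4$ for $q\ge q_0$.

Put $R=\sqrt q/8$. By volume comparison, $\mathcal A$ contains an $R$-net $A_1,\dots,A_J$ with $J\le(1+32\sqrt d)^{dq}$. Let $\mathcal T_j(t)$ be the closed $t$-neighborhood of the orbit $GA_j$. Set $s=\lceil\log_2(4J)\rceil\le Cq$ and $\eta_0=c_0/\sqrt q$, with $c_0\le1/4$ small enough that $6\eta_0s\le R$.

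Start with $Y=\mathcal A$ and process $j=1,\dots,J$ as follows.

* If $\gamma(Y\cap\mathcal T_j(R))\le1/(4J)$, put $\mathcal C_j=\emptyset$ and remove $\mathcal T_j(R)$ from $Y$.
* Otherwise choose $t=R+6\eta_0i$, with $0\le i<s$, such that $\gamma(Y\cap\mathcal T_j(t+6\eta_0))\le2\gamma(Y\cap\mathcal T_j(t))$. Such a radius exists, since $s$ doublings would give measure greater than one. Put $\mathcal C_j=Y\cap\mathcal T_j(t)$ and remove $\mathcal T_j(t+6\eta_0)$ from $Y$.

At the end $Y$ is empty, so $3/4\le1/4+2\sum_j\gamma(\mathcal C_j)$. The sets $\mathcal C_j$ are invariant and at mutual distance at least $6\eta_0$. Their union $\mathcal C$ has measure at least $1/4$, and their open $3\eta_0$-neighborhoods partition $\mathcal N$.

On the $j$-th neighborhood define $x(Z)=\operatorname{polar}(ZA_j^+)$, where $A_j^+$ is the pseudoinverse. Here $Z=gA_j+E$ for some $g\in G$ and $\|E\|\le2R$. Since $\|A_j^+\|_{\rm op}\le2/\sqrt q$, we have $\|ZA_j^+-g\|\le1/2$. Thus $\sigma_{\min}(ZA_j^+)\ge1/2$, and its determinant has the sign of $\det g$. The map $x$ takes values in $G$ and is smooth and equivariant. The polar estimate gives $\|Dx\|_{\rm op}\le4/\sqrt q$. □

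### A.2 Counting active blocks

*Proof of Lemma 10.* Fix $U$ and put $Z_b=U\Gamma_b$. Say that $b$ is *near* $i$ if $Z_b\in\mathcal N$ and $\|x(Z_b)-y_i\|\le6r$. Say that $b$ *covers* $i$ if $Z_b\in\mathcal C$ and $\|x(Z_b)-y_i\|\le r$.

Conditioned on either invariant set, $x(Z_b)$ is Haar distributed. Hence $b$ covers $i$ with probability at least $cr^m$. Given that $b$ is near $i$, it covers $i$ with probability at least a constant $\theta>0$.

Let $u_i(j)$ and $v_i(j)$ count the near and covering indices up to $j$, and put
$$\xi_i=\max_{0\le j\le M}\Big(\frac\theta2\,u_i(j)-v_i(j)\log2\Big)\ge0 .$$

*Probability estimates.* By volume comparison and greedy coloring, the points $y_i$ split into at most $C$ classes within which all distances exceed $12r$. Fix a class. Each block is near at most one of its members. Condition on this assignment for every block.

The $\xi_i$ in the class are now independent, since they depend on disjoint sets of blocks. Because $e^{\theta/2}(1-\theta/2)\le1$, each process $e^{\theta u_i(j)/2}2^{-v_i(j)}$ is a nonnegative supermartingale starting at one. The maximal inequality gives $\mathbb P\{\xi_i\ge t\}\le e^{-t}$. Thus $\mathbb E\xi_i\le1$ and $\mathbb Ee^{\xi_i/2}\le2$. The sum over the class exceeds $6k$ with probability at most $2^Ke^{-3k}\le n^{-2}$.

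Choose $M=\lceil Ckr^{-m}\rceil$ so that $\mathbb Ev_i(M)\ge32k$. By (5) and (6), $M\le Cn^2$. The Chernoff bound gives $\mathbb P\{v_i(M)\le k\}\le e^{-4k}$. Outside an event of probability $Cn^{-2}$, we therefore have
$$\sum_i\xi_i\le Ck,\qquad v_i(M)>k\quad\text{for every }i. \tag{10}$$

*Perturbing the input.* Suppose the set $\mathcal D=\{b:\|(V-U)\Gamma_b\|>\eta\}$ has at most $k$ elements. Let $b\notin\mathcal D$ and $\|y-y_i\|\le r$. Then:

* If $b$ covers $i$, then $\tau(V\Gamma_b,y)=1$.
* If $\tau(V\Gamma_b,y)>0$, then $b$ is near $i$.

Indeed, in either case the segment from $U\Gamma_b$ to $V\Gamma_b$ stays at distance less than $3\eta$ from $\mathcal C$. It lies in $\mathcal N$, and $x$ moves by at most $r$ along it. In the first case $\operatorname{dist}(V\Gamma_b,\mathcal C)\le\eta$ and $\|x(V\Gamma_b)-y\|\le3r$. In the second, $\|x(U\Gamma_b)-y_i\|\le r+4r+r$.

Assign each block $b\notin\mathcal D$ that is active at $V$ to some $i$ such that $p_b(y)>0$ at a point $y$ within distance $r$ of $y_i$. Then $b$ is near $i$. Every earlier block covering $i$ belongs to $\mathcal D$, since otherwise it would have exhausted the mass at $y$.

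Let $k_i$ count the blocks in $\mathcal D$ that cover $i$. If $b$ is the last block assigned to $i$, then $v_i(b-1)\le k_i$. The number assigned to $i$ is consequently at most
$$1+u_i(b-1)\le1+\frac2\theta(\xi_i+k_i).$$
Each block covers at most $C$ indices, so $\sum_ik_i\le C|\mathcal D|$. The total number of active blocks at $V$ is therefore at most
$$K+\frac2\theta\sum_i\xi_i+C|\mathcal D|. \tag{11}$$

Taking $V=U$ and expectations in (11) proves the first assertion. Under (10), the bound (11) is at most $Ck$, which defines $\ell$. Moreover, every $i$ is covered by a block outside $\mathcal D$, so $S_M\equiv1$ at $V$. This proves the second assertion. □

### A.3 The fallback frame

*Proof of Lemma 11.* Let $\mathcal O$ be the open set of invertible $d\times d$ matrices whose polar factor lies in $G$. Put $\alpha(Z)=\min\{1,\sigma_{\min}(Z)\}$ on $\mathcal O$ and $\alpha=0$ elsewhere. This is the distance to the complement of $\mathcal O$, truncated at one. It is $G$-invariant and $1$-Lipschitz.

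Let $\mathcal F$ be the set of $1$-Lipschitz functions on $G$ with Haar mean zero. They are bounded by $2\sqrt d$. For $\varphi\in\mathcal F\cup\{1\}$, the polar estimate shows that $\alpha(Z)\varphi(\operatorname{polar}Z)$ is locally $C$-Lipschitz on $\mathcal O$. It tends to zero at the boundary, so its extension by zero is globally $C$-Lipschitz.

Take $M_0\ge n$ independent standard Gaussian probes $P_b$, and set
$$H_\varphi(U)=\frac1{M_0}\sum_b\alpha(UP_b)\,\varphi(\operatorname{polar}(UP_b)).$$
With probability at least $7/8$, the concatenation of the probes has operator norm at most $C\sqrt{M_0}$. By Cauchy–Schwarz, every $H_\varphi$ is then $C_3$-Lipschitz, with $C_3$ independent of $M_0$.

The mean of $H_1(U)$ is a constant $\alpha_0>0$. The space $X$ has an $\alpha_0/(4C_3)$-net of size $e^{Cn}$. At each net point, Hoeffding's inequality gives $\mathbb P\{H_1<\alpha_0/2\}\le e^{-\alpha_0^2M_0/2}$. Choose $M_0$ to be a sufficiently large constant multiple of $n$. Then, on an event $\mathcal E_0$ of probability at least $3/4$, the Lipschitz bounds hold and $H_1\ge\alpha_0/4$ on all of $X$. On this event define
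$$\nu_U=\frac1{M_0H_1(U)}\sum_b\alpha(UP_b)\,\delta_{\operatorname{polar}(UP_b)} .$$
This frame is equivariant. It is $C$-stable because $\int\varphi\,d\nu_U=H_\varphi(U)/H_1(U)$. Also $W_1(\nu_U,h)\le4D(U)/\alpha_0$, where $D(U)=\sup_{\varphi\in\mathcal F}|H_\varphi(U)|$.

Now let $d\ge3$, so $m>2$, and fix $U$. On a compact space with covering numbers $O(\varepsilon^{-m})$ and $m>2$, the empirical measure of $j$ independent samples has expected $W_1$ error $O(j^{-1/m})$ (Boissard & Le Gouic, 2014, Corollary 1.2). Conditioned on the values $\alpha(UP_b)$, the polar factors with positive weight are independent and Haar distributed. Write $\alpha=\int_0^1\mathbf 1\{\alpha>s\}\,ds$ and apply the cited bound to the samples above each level $s$. This gives
$$\mathbb ED(U)\le\frac{C}{M_0}\max_{j\le M_0}j^{1-1/m}\le Cn^{-1/m}.$$
Changing one probe changes $D(U)$ by at most $C/M_0$. By the bounded differences inequality, with probability at least $1-n^{-2}$,
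$$D(U)\le Cn^{-1/m}+C\sqrt{(\log n)/n}\le Cn^{-1/m}. \qquad\square$$
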